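\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\slope}{slope}

\title{A sharp growth condition for efficient universality of Kolmogorov--Arnold networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Deep Kolmogorov--Arnold Networks (KANs) built from five affine edge functions
and one continuous non-affine function $\sigma$ are known to be universal.
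How large must such networks be? We show that the answer does not depend on the
local behavior of $\sigma$, provided that $\sigma$ grows at most linearly.
For every such $\sigma$, however irregular, $O(\log^2(1/\eps))$ edges suffice to
approximate ReLU within $\eps$. The number of edges needed for the unit ball of
$C^s([0,1]^n)$ has the exact order $\eps^{-n/s}/\log(1/\eps)$, which no finite
family of edge functions can improve. Linear growth is the exact threshold.
Under any superlinear growth bound there are functions $\sigma$ for which the
networks are universal but converge arbitrarily slowly, even to the target $t^2$.
We also prove that no growth condition is needed if $\sigma$ is non-affine and
H\"older continuous on one interval. In this case, when all affine edge functions
are allowed, $\eps^{-n/(2s)}$ edges suffice up to logarithmic factors.
\end{abstract}

\section{Introduction}

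A Kolmogorov--Arnold Network (KAN) \cite{Liu2024} applies univariate functions
along its edges and adds the results at its nodes. Ismailov \cite{Ismailov2026a}
proved that deep KANs whose edge functions are affine or equal to a fixed
continuous function $\sigma$ are universal exactly when $\sigma$ is non-affine.
Moreover, the five affine functions
\[
A_0=\{0,\ 1,\ t,\ -t,\ t/2\}
\]
are enough \cite{Ismailov2026a,Ismailov2026b}. Thus, as far as density is
concerned, all continuous non-affine functions are equivalent. These results give
no bound on the size of the networks. In this paper we determine how far the
equivalence persists when size is taken into account.

We first specify how size is measured.

\begin{definition}
Let $\mathcal E\subset C(\R)$. A \emph{KAN over $\mathcal E$} is a finite directed
acyclic graph, possibly with parallel edges, in which every edge $e$ carries a
function $\psi_e\in\mathcal E$. The nodes without incoming edges hold the inputs
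$x_1,\dots,x_n$. Every other node holds the sum $\sum_e\psi_e(h_e)$ over its
incoming edges, where $h_e$ is the value at the tail of $e$. One node, or several
in the vector-valued case, is the output. The \emph{size} of the network is its
number of edges.
\end{definition}

The layered form used in \cite{Liu2024,Ismailov2026a} is obtained by inserting
identity edges to pass values through layers, and zero edges for the missing
connections. We do not count these inserted edges.

A KAN over $A_0\cup\{\sigma\}$ is called a \emph{discrete $\sigma$-network}. If all
affine functions are allowed, we speak of a \emph{real $\sigma$-network}. Let
$N_\sigma(f,\eps)$ be the least size of a discrete $\sigma$-network that approximates
$f$ uniformly within $\eps$. Let $N^*_\sigma(f,\eps)$ be the same quantity for real
networks. For a class of functions we take the supremum over the class.

Our basic targets are the function $|t|$ on $[-1,1]$, which is equivalent to the
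ReLU function $t_+=(t+|t|)/2$, and the H\"older ball $H^s$. For $s=l+a$, with
$l\ge0$ an integer and $0<a\le1$, this ball consists of the functions on $[0,1]^n$
whose derivatives of order at most $l$ are bounded by $1$ and whose derivatives of
order $l$ are $a$-H\"older with constant $1$.

Rates of approximation by deep networks are known for many activation functions.
Yarotsky \cite{Yarotsky2017,Yarotsky2018} treated ReLU. Ohn and Kim
\cite{OhnKim2019} treated piecewise linear and locally quadratic activations, and
Zhang, Lu and Zhao \cite{ZhangLuZhao2024} transferred ReLU results to a wide
family of commonly used activations. Yarotsky and Zhevnerchuk
\cite[Theorem~5.1]{YZ2020} obtained the error $O(N^{-p})$ on $H^s$ with $N$ weights,
for every $p<2s/n$, whenever $\sigma''$ exists and is nonzero at some point.
Recently, Kratsios et al.\ \cite{Kratsios2026} obtained rates for all non-affine
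nonlinearities definable in an o-minimal structure; in one variable such functions
are piecewise smooth. For particular systems of operations, sharp size estimates
go back to Gashkov \cite{Gashkov1986,Gashkov1988} (see also
\cite{VegnerGashkov2012}).

The usual way to handle a general activation is to recover $t^2$ or $t_+$ from it by
rescaling, near a point of smoothness, near a corner, or at infinity. This is not
available for a function such as $\sum_k k^{-2}\cos(2^kt)$, although the density
theorem applies to it. We use $\sigma$ only to compute with a fixed low accuracy,
and let the affine edges correct the errors. We assume one of the following
conditions on $\sigma\in C(\R)$:
\begin{itemize}
\item[(G)] $\sigma$ is non-affine and $|\sigma(t)|\le C(1+|t|)$ on $\R$;
\item[(H)] on some interval, $\sigma$ is non-affine and H\"older continuous with some
exponent $\alpha\in(0,1]$.
\end{itemize}
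Condition (G) involves no local regularity. It covers all continuous sigmoidal
functions, all bounded nonconstant continuous functions, and all uniformly
continuous non-affine functions.

We prove that either condition implies
$N_\sigma(|t|,\eps)=O(\log^2(1/\eps))$ (Theorems~\ref{thm:holder}
and~\ref{thm:linear}) and
\[
N_\sigma(H^s,\eps)\asymp\frac{\eps^{-n/s}}{\log(1/\eps)}
\]
(Theorem~\ref{thm:rate}). Our main result states that linear growth is the exact
threshold: a growth bound on $\sigma$ guarantees these rates if it is linear, and
guarantees no rate for any non-affine target if it is superlinear
(Theorem~\ref{thm:iff}). Thus the size of $\sigma$ at infinity governs the speed of
approximation on a compact set.

We also consider real networks. Under (H) we prove that
$N^*_\sigma(H^s,\eps)\le\eps^{-n/(2s)}\log^{O(1)}(1/\eps)$
(Theorem~\ref{thm:real}). This exponent is optimal for piecewise polynomials, so
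no non-affine H\"older function has a worse exponent than ReLU or a spline.

All our constructions use affine edges that bypass $\sigma$. They apply to
perceptrons with skip connections, but we make no claim about strictly layered
perceptrons. Throughout, $C$ and $c$ denote positive constants that may change from
line to line. They may depend on $\sigma$, $n$ and $s$, but not on the accuracy. We
write $\Delta_hf(t)=f(t+h)-f(t)$.

\section{A simple criterion based on limiters}

In this section, we reduce the approximation of $|t|$ with high accuracy to a
problem involving one fixed accuracy. Let $\sigma$ be continuous and non-affine. We
use two known density results.

The first is the theorem of Leshno, Lin, Pinkus and Schocken \cite{Leshno1993}. If
$G\in C(\R)$ is nonpolynomial, then the sums $\sum_jc_jG(a_jt+b_j)$ are dense in
$C(I)$ for every compact interval $I$. By continuity, the parameters can be taken
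to be dyadic rationals.

The second is that discrete $\sigma$-networks are dense in $C(K)$ for every compact
$K\subset\R^n$. This follows from \cite[Theorem~5.1]{Ismailov2026a} by rounding all
coefficients to dyadic rationals; see also \cite[Theorem~2.2]{Ismailov2026b}. A
discrete network that approximates a fixed function on a fixed compact set with a
fixed accuracy will be called a \emph{block}. The size of a block is a constant.

Note also that multiplication by $k2^{-m}$, where $k\in\Z$ and $|k|\le4^m$, takes
$O(m)$ edges from $A_0$, by Horner's rule.

\begin{definition}
A function $g$ is an \emph{$(m,B)$-limiter} if
\[
|g(t)-t|\le 1/50\quad\text{for }|t|\le3,
\qquad
|g(t)|\le B\quad\text{for }|t|\le2^m .
\]
\end{definition}

Outside $[-3,3]$ the values of a limiter may be arbitrary within the bound. In
particular, they need not reveal the sign of $t$.

\begin{proposition}\label{prop:limiter}
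Suppose that a discrete $\sigma$-network of size $S\ge1$ is an $(m+2,B)$-limiter,
where $m\ge1$. Then $N_\sigma(|t|,2^{-m})\le CmS$, with $C$ depending only on $\sigma$
and $B$. The same holds for real networks and $N^*_\sigma$.
\end{proposition}

\begin{proof}
Let $g$ be the limiter and let $\kappa(t)=\max(-1,\min(1,t))$. For $x\in[-1,1]$ and
$k=0,\dots,m$, the network computes $p_k=2^kx$ and three numbers $u_k,v_k,z_k$
such that
\begin{equation}\label{eq:inv}
u_k-v_k=2p_k,\qquad |\max(u_k,v_k)|\le1,\qquad |z_k-\kappa(p_k)|\le 1/10 .
\end{equation}
We start from $u_0=z_0=x$ and $v_0=-x$. By \eqref{eq:inv}, the numbers
$p_k,u_k,v_k$ lie in $[-2^{m+2},2^{m+2}]$, so their images under $g$ lie in $[-B,B]$.

We first construct $z_{k+1}$. Let $\omega_1:\R\to[0,1]$ be continuous, equal to $1$
for $|z|\le3/5$ and to $0$ for $|z|\ge4/5$. Put
\[
\Phi(z,a)=\omega_1(z)\kappa(2a)+(1-\omega_1(z))\kappa(2z).
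\]
If $\omega_1(z_k)>0$, then $|p_k|<1$, and $\kappa(2g(p_k))$ is within $1/25$ of
$\kappa(p_{k+1})$. If $\omega_1(z_k)<1$, then $|p_k|>1/2$ and $p_k$ has the sign of
$z_k$, so $\kappa(2z_k)=\kappa(p_{k+1})$. Hence $\Phi(z_k,g(p_k))$ is within $1/25$ of
$\kappa(p_{k+1})$. We obtain $z_{k+1}$ by replacing $\Phi$ with a block that is
within $1/20$ of it on $[-2,2]\times[-B,B]$.

We next estimate $\max(u_k,v_k)$. Let $\omega_2:\R\to[0,1]$ be continuous, equal to
$0$ for $z\le-1/2$ and to $1$ for $z\ge1/2$. Put
\[
\Psi(z,a,b)=\omega_2(z)\bigl(a+2(-z)_+\bigr)+(1-\omega_2(z))\bigl(b+2z_+\bigr).
\]
If $\omega_2(z_k)>0$, then $p_k>-1$, and therefore
\[
\max(u_k,v_k)=u_k+2(-\kappa(p_k))_+ .
\]
In particular $u_k\in[-3,1]$, so $g(u_k)+2(-z_k)_+$ is within $1/50+1/5<1/4$ of
the maximum. By symmetry, the same is true of $g(v_k)+2(z_k)_+$ if
$\omega_2(z_k)<1$. Apply to $(z_k,g(u_k),g(v_k))$ a block that is within $1/4$ of
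$\Psi$ on $[-2,2]\times[-B,B]^2$. Its output $d_k$ is within $1/2$ of
$\max(u_k,v_k)$. Thus
\[
u_{k+1}=2(u_k-d_k),\qquad v_{k+1}=2(v_k-d_k)
\]
satisfy \eqref{eq:inv}.

Finally, $\max(u_m,v_m)=(u_m+v_m)/2+2^m|x|$. Hence $-2^{-m-1}(u_m+v_m)$ is within
$2^{-m}$ of $|x|$. Each step uses $3S+O(1)$ edges, and the final scaling uses $O(m)$.
\end{proof}

The error in $d_k$ is subtracted exactly and is corrected at later steps. The same
principle underlies analog-to-digital conversion with imperfect quantizers
\cite{DDGV2006}.

If $\sigma(t)=t^2$, there are no limiters of bounded size as $m\to\infty$ with $B$
fixed. To cover this case we use the classical Newton--Schulz iteration for the
sign function.

\begin{proposition}\label{prop:square}
There are absolute constants $C_0$ and $C$ with the following property. If a
discrete $\sigma$-network of size $S$ approximates $t^2$ on $[0,1]$ within
$2^{-C_0m}$, where $m\ge1$, then $N_\sigma(|t|,2^{-m})\le CmS$. The same holds for
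real networks and $N_\sigma^*$.
\end{proposition}

\begin{proof}
The odd polynomial $p(z)=(3z-z^3)/2$ maps $(0,1]$ into itself, and there
\[
\frac{1-p(z)}{p(z)}=\frac{1-z}{z}\cdot\frac{2-z-z^2}{3-z^2}\le\frac23\cdot\frac{1-z}{z}.
\]
Hence its $k$th iterate satisfies $0\le|x|-x\,p^{k}(x)\le(2/3)^k$ on $[-1,1]$. Take
$k=2m+2$. By rescaling and polarization, an approximation of $t^2$ within $\delta$
gives multiplication on $[-2,2]^2$ within $C\delta$, using $O(S)$ edges. Since
$|p'|\le3/2$ on $[-5/4,5/4]$, the error in computing $x\,p^k(x)$ is at most
$C(3/2)^k\delta$, as long as this number is at most $1/4$. It is at most $2^{-m-1}$
if $\delta=2^{-C_0m}$ and $C_0$ is large.
\end{proof}

\section{Exponential accuracy with a H\"older edge function}

In this section, we show that under (H) a suitably magnified piece of the graph of
$\sigma$ yields either the square or a limiter. For a compact interval $J$, let
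$e_d(f,J)$ be the distance in $C(J)$ from $f$ to the polynomials of degree at most
$d$, and let $x_J$ be the left endpoint of $J$. We need a standard criterion of
Campanato type.

\begin{lemma}\label{lem:camp}
Let $d\in\{1,2\}$, $0<\beta<1$ and $f\in C[0,1]$. If $|f|\le A$ and
$e_d(f,J)\le A|J|^\beta$ for all intervals $J\subset[0,1]$, then
$|f(x)-f(y)|\le C_\beta A|x-y|^\beta$.
\end{lemma}

\begin{proof}
Let $2^{-k-1}<|x-y|\le2^{-k}$. Choose intervals
$[0,1]=J_0\supset\dots\supset J_k\ni x,y$ with $|J_i|=2^{-i}$, and let $p_i$ be a
best approximant on $J_i$. Then $|p_0|\le 2A$ on $J_0$, and
$|p_i-p_{i-1}|\le3A2^{-i\beta}$ on $J_i$. Markov's inequality and summation give
$|p_k'|\le C_\beta A2^{k(1-\beta)}$ on $J_k$. Since $|f-p_k|\le A2^{-k\beta}$ there,
the claim follows.
\end{proof}

\begin{lemma}\label{lem:blowup}
Let $\sigma$ satisfy {\rm(H)}, and let $h$ run through a sequence of positive numbers
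tending to $0$. Along a subsequence there are functions $F_h$, each computed by a
real $\sigma$-network of bounded size and by a discrete one of size
$O(\log(1/h))$, for which one of the following holds:
\begin{itemize}
\item[(a)] $|F_h(t)-t^2|\le Ch^{1/2}$ on $[0,1]$;
\item[(b)] $|F_h(t)|\le C$ for $|t|\le ch^{-1/12}$, and $F_h$ converges locally
uniformly to a bounded, nonconstant, locally H\"older function $G$ on $\R$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose a compact interval $I$ of length at most $1$ on which $\sigma$ is
$\alpha$-H\"older, such that $\Delta_u^2\sigma(x)\ne0$ for some interval $[x,x+2u]$
in its interior. Write $e_d(J)=e_d(\sigma,J)$, and let $h$ be small. The number
$\Delta_u^2\sigma(x)$ is a sum of $k^2$ second differences with step $u/k$. Taking
$k=\lceil2u/h\rceil$, we find an interval $J\subset[x,x+2u]$ with
\[
|J|=h,\qquad e_1(J)\ge ch^2 .
\]

Assume first that $e_2(J)\le h^{5/2}$ along a subsequence. Let $a_2t^2+a_1t+a_0$ be
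a best quadratic approximant to $\sigma(x_J+ht)$ on $[0,1]$. Its coefficients are
bounded, and $|a_2|\ge e_1(J)-e_2(J)\ge ch^2$. Hence
\[
F_h(t)=\bigl(\sigma(x_J+ht)-a_1t-a_0\bigr)/a_2
\]
satisfies (a).

Assume now that $e_2(J)>h^{5/2}$. Put $\beta=\alpha/2$, $\gamma=11/4$ and
$\varphi(t)=\max(t^\gamma,h^{\gamma-\beta}t^\beta)$. For an interval $K\subset I$,
let $\rho(K)$ be its distance from the endpoints of $I$, and set
\[
\Psi(K)=\frac{e_2(K)\,\rho(K)^3}{\varphi(|K|)} .
\]
Since $e_2(K)\le C|K|^\alpha$ and $\varphi(t)\ge\max(h^3t^\beta,t^3)$ for $t\le1$,
\[
\Psi(K)\le Ch^{-3}|K|^\beta,\qquad \Psi(K)\le C\bigl(\rho(K)/|K|\bigr)^3 .
\]
By the first bound and continuity, $\Psi$ attains its maximum at some interval $K$.
We have $\Psi(K)\ge\Psi(J)\ge ch^{-1/4}\ge1$. It follows that
\begin{equation}\label{eq:scales}
|K|\ge h^C,\qquad e_2(K)\ge|K|^3,\qquad
L:=\frac{\rho(K)}{2|K|}\ge ch^{-1/12}.
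\end{equation}
Let $p$ be a best quadratic approximant to $\sigma$ on $K$, and put
\[
\tau_h(t)=(\sigma-p)(x_K+|K|t)/e_2(K).
\]
Then $|\tau_h|\le1$ on $[0,1]$. A subinterval of $[-L,L]$ corresponds to an
interval $K'\subset I$ with $\rho(K')\ge\rho(K)/2$. Since $\Psi(K')\le\Psi(K)$,
\begin{equation}\label{eq:tau}
e_2(\tau_h,[0,1])=1,\qquad
e_2(\tau_h,J')\le8\max(|J'|^\beta,|J'|^\gamma)\quad\text{for }J'\subset[-L,L].
\end{equation}

Fix $T\ge1$. By \eqref{eq:tau}, the best quadratic approximants to $\tau_h$ on
$[-T,T]$ are bounded on $[0,1]$, uniformly in $h$. So they are uniformly bounded on
$[-T,T]$, and so are the $\tau_h$. By Lemma~\ref{lem:camp} and the
Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a locally
H\"older function $\tau$, which satisfies \eqref{eq:tau} for all intervals $J'$.

The function $\tau$ is not a polynomial. Degree at most $2$ is excluded by the
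equality in \eqref{eq:tau}. A polynomial of higher degree has
$e_2(\tau,[0,T])\ge cT^3$ for large $T$, which is excluded since $\gamma<3$. A
continuous function whose fourth differences all vanish is a polynomial. Hence
$G=\Delta_v^3\tau$ is nonconstant for some $v>0$. Put $F_h=\Delta_v^3\tau_h$. Since
\[
|F_h(t)|\le8\,e_2(\tau_h,[t,t+3v])\le C\qquad\text{for }|t|\le L/2,
\]
we obtain (b). The polynomial $p$ cancels in $F_h$, so $F_h$ is a linear combination
of four functions $\sigma(at+b)$.

It remains to obtain discrete networks. In both cases the coefficients and the
relevant values of $|t|$ are at most $h^{-C}$. The arguments of $\sigma$ stay in
$I$, at distance at least $h^C$ from its endpoints; in the second case this follows
from \eqref{eq:scales}. Since $\sigma$ is H\"older on $I$, we can round all
coefficients to $O(\log(1/h))$ binary digits and change $F_h$ by at most $h$ on
$[0,1]$ or on $[-L/2,L/2]$, respectively.
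\end{proof}

\begin{theorem}\label{thm:holder}
If $\sigma$ satisfies {\rm(H)}, then, as $\eps\to0$,
\[
N^*_\sigma(|t|,\eps)=O(\log(1/\eps)),\qquad N_\sigma(|t|,\eps)=O(\log^2(1/\eps)).
\]
\end{theorem}

\begin{proof}
It suffices to show that every sequence of integers $m\to\infty$ has a subsequence
along which these bounds hold for $\eps=2^{-m}$. Apply Lemma~\ref{lem:blowup} with
$h=2^{-(13+3C_0)m}$. In case (a), use Proposition~\ref{prop:square}. In case (b),
the function $G$ is bounded and nonconstant, hence nonpolynomial. Fix a sum
$\sum_jc_jG(a_jt+b_j)$ with dyadic parameters that is within $1/100$ of $t$ on
$[-3,3]$. For large $m$, the sum $\sum_jc_jF_h(a_jt+b_j)$ is an
$(m+2,B)$-limiter with $B$ independent of $m$. Now use
Proposition~\ref{prop:limiter}.
\end{proof}

The first bound cannot be improved in general. For $\sigma(t)=t^2$, a network of
size $N$ is a polynomial of degree at most $2^N$. By Bernstein's theorem, its
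distance from $|t|$ is at least $c2^{-N}$.

\section{Exponential accuracy with an edge function of linear growth}

We now remove all assumptions on local regularity. The key observation is that a
steep chord of $\sigma$ produces a network that is close to the identity near the
origin and strongly contracts large numbers. Put
\[
\slope(F)=\limsup_{|t|\to\infty}|F(t)|/|t| .
\]
Under (G), every scalar-input $\sigma$-network has finite slope. For continuous
functions of finite slope, $\slope(F_1\circ F_2)\le\slope(F_1)\slope(F_2)$.

\begin{lemma}\label{lem:contract}
Let $\sigma$ satisfy {\rm(G)}, and suppose that $\sigma$ is not Lipschitz on $\R$. For
every $\eta>0$ there is a discrete $\sigma$-network $S$ with $|S(t)-t|<\eta$ on
$[-2,2]$ and $\slope(S)<\eta$.
\end{lemma}

\begin{proof}
Choose $a\in\R$ and $h>0$ such that $\Lambda=(\sigma(a+h)-\sigma(a))/h$ satisfies
$|\Lambda|>\slope(\sigma)/\eta$. The mean
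$\sigma_h(t)=h^{-1}\int_0^h\sigma(t+y)\,dy$ is continuously differentiable, and
$\sigma_h'(a)=\Lambda$. Fix $\nu>0$ so small that
$(\sigma_h(a+\nu t)-\sigma_h(a))/(\nu\Lambda)$ is within $\eta/2$ of $t$ on $[-2,2]$.
Replacing the integral by a Riemann sum, we see that
\[
S(t)=\frac1{\nu\Lambda}\Bigl(\frac1k\sum_{j=1}^k\sigma(a+\nu t+jh/k)-\sigma_h(a)\Bigr)
\]
satisfies $|S(t)-t|<\eta$ on $[-2,2]$ for large $k$. For every $k$ we have
$\slope(S)\le\slope(\sigma)/|\Lambda|<\eta$. Both strict inequalities persist when
the coefficients are replaced by nearby dyadic rationals.
\end{proof}

We say that a number $t$ \emph{represents} the bit $b\in\{0,1\}$ if $|t-b|\le1/4$.
From now on we write
\[
Q=[-1/4,5/4],\qquad \chi(t)=\max\bigl(0,\min(1,2t-1/2)\bigr).
\]
Thus $\chi(t)=b$ whenever $t$ represents $b$.

\begin{theorem}\label{thm:linear}
If $\sigma$ satisfies {\rm(G)}, then $N_\sigma(|t|,\eps)=O(\log^2(1/\eps))$.
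\end{theorem}

\begin{proof}
If $\sigma$ is Lipschitz, Theorem~\ref{thm:holder} applies. Assume that it is not.
By Proposition~\ref{prop:limiter}, it suffices to construct $(m,4)$-limiters of size
$O(m)$ for $m\ge2$. Iterating the network of Lemma~\ref{lem:contract} would
accumulate errors near the origin. We therefore apply it to bits and restore them
at each step, in the spirit of von Neumann \cite{vonNeumann1956}.

Let $E$ be a block within $1/8$ of $\chi$ on $Q$. Then choose $S$ as in
Lemma~\ref{lem:contract}, with $\eta\le1/8$ and $\eta\slope(E)<1/2$. Put
$T=S\circ E$. If $t$ represents a bit, then $T(t)$ represents the same bit.
Moreover, $|T(t)|\le|t|/2+C$ on $\R$, so the $m$th iterate satisfies
\begin{equation}\label{eq:iterate}
|T^m(t)|\le2^{-m}|t|+2C .
\end{equation}

Let $q=600$ and $t_j=-3+6j/q$. For $j=1,\dots,q$, choose a block $\theta_j$ that
represents $0$ on $[-3,t_{j-1}]$ and $1$ on $[t_j,3]$. These blocks grow at most
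linearly. By \eqref{eq:iterate}, there is a constant $C'$, independent of $m$, such
that $|T^m(\theta_j(t))|\le C'$ for $|t|\le2^m$. Let $E'$ be a block within $1/q$ of
$\chi$ on $[-C',C']$, and put
\[
g(t)=-3+\lambda\sum_{j=1}^qE'\bigl(T^m(\theta_j(t))\bigr),\qquad \lambda=6/q .
\]
Then $|g(t)|\le3+6/q$ for $|t|\le2^m$. If $t\in[t_{k-1},t_k]$, the number
$\chi(T^m(\theta_j(t)))$ equals $1$ for $j<k$, equals $0$ for $j>k$, and lies in
$[0,1]$ for $j=k$. Hence $|g(t)-t|\le12/q\le1/50$.

The same estimates hold for every $q\ge600$. With $q=1024$ the factor $\lambda$ is
dyadic, so $g$ is a discrete network of size $O(m)$. This completes the proof.
\end{proof}

\textbf{Remark.} Suppose that $\sigma$ is non-affine and either bounded or uniformly
continuous. Then $\sigma$, or $\Delta_u\sigma$ for some dyadic $u$, is bounded and
nonconstant. By \cite{Leshno1993}, a single network is then a limiter for all $m$,
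and Proposition~\ref{prop:limiter} gives $N_\sigma(|t|,\eps)=O(\log(1/\eps))$.

\medskip

We call a KAN over $A_0\cup\{|t|\}$ a \emph{ReLU network}. Every such network can
now be simulated with polynomial overhead.

\begin{corollary}\label{cor:transfer}
Let $\sigma$ satisfy {\rm(G)} or {\rm(H)}, and let $F:[-2,2]^n\to\R$ be computed by a
ReLU network of size $W$. Then $N_\sigma(F,2^{-m})\le CW(W+m)^2$ for $m\ge1$.
\end{corollary}

\begin{proof}
All edge functions are $1$-Lipschitz and satisfy $|\psi(t)|\le\max(1,|t|)$. At most
$2^W$ directed paths end at a given node. Hence all node values are at most
$2^{W+1}$ in modulus, and errors of at most $\delta$ on the edges change them by at
most $2^W\delta$. Replace each edge $|t|$ by a network that approximates it within
$\delta=2^{-W-m}$ on $[-2^{W+2},2^{W+2}]$. By homogeneity and
Theorems~\ref{thm:holder} and~\ref{thm:linear}, this takes $O((W+m)^2)$ edges each.
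\end{proof}

Recall from \cite{Yarotsky2017} that $t-\sum_{k=1}^m4^{-k}T^k(t)$, where
$T(t)=1-|2t-1|$, is within $4^{-m}$ of $t^2$ on $[0,1]$. Therefore ReLU networks of
size $O(m^C)$ approximate products within $2^{-m}$ on bounded sets. The same holds
for any fixed continuous spline, since it is a combination of powers and truncated
powers. By Corollary~\ref{cor:transfer}, both statements hold for discrete
$\sigma$-networks.

\section{Optimal rates with five affine functions}

In this section, we determine the order of $N_\sigma(H^s,\eps)$.
Corollary~\ref{cor:transfer} is applied only to a part of the network of
polylogarithmic size. The remaining part stores bits and needs no high accuracy.

A \emph{memory} for a Boolean function $\phi:\{0,1\}^d\to\{0,1\}$ is a network that
maps $Q^d$ into $Q$ and whose output represents $\phi(b)$ whenever its inputs
represent the bits of $b$.

\begin{proposition}\label{prop:memory}
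Let $\sigma$ satisfy {\rm(G)} or {\rm(H)}. Suppose that every Boolean function of $d$
variables has a memory that is a discrete $\sigma$-network of size at most $\mu(d)$.
Then, for $J\ge1$,
\[
N_\sigma(H^s,C2^{-Js})\le C\sum_{j=1}^{J+1}\mu(nj)+CJ^C .
\]
The same holds for real networks and $N^*_\sigma$.
\end{proposition}

\begin{proof}
We begin with a spline expansion with bounded integer coefficients. Extend
$f\in H^s$ to $\R^n$ with H\"older norm at most $C$. Fix an even integer $r>s$, and
let $B$ be the centered cardinal B-spline of order $r$. It is even, takes values in
$[0,1]$, and is supported in $[-r/2,r/2]$. Put $\varphi(x)=\prod_\nu B(x_\nu)$, and
let $V_j$ be the space of sums $\sum_{k\in\Z^n}c_k\varphi(2^jx-k)$ with bounded
coefficients. We use the following standard facts (see \cite{Schumaker2007}). The
spaces $V_j$ increase with $j$. The integer translates of $\varphi$ sum to $1$. The
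coefficients of an element of $V_j$ are at most $C$ times its uniform norm.
Finally, there are $f_j\in V_j$ with $\|f-f_j\|\le C\delta_j$, where
$\delta_j=2^{-\lfloor js\rfloor}$.

Put $S_{-1}=0$. Define $S_j-S_{j-1}$ by rounding the coefficients of
$f_j-S_{j-1}\in V_j$ to multiples of $\delta_j$. Then
$\|f-S_j\|\le(C+1)\delta_j$. Consequently, the coefficients of
$(S_j-S_{j-1})/\delta_j$ are integers bounded independently of $j$ and $f$.

Fix a power of two $M\ge r+2$, and split the indices into residue classes modulo
$M$. Then $S_j-S_{j-1}$ is a sum of a bounded number of functions $\pm\delta_jU$,
where
\[
U(x)=\sum_{i\in\Z^n}a_i\prod_{\nu=1}^nB\bigl(M(y_\nu-i_\nu-1/2)\bigr),
\qquad y_\nu=\frac{2^jx_\nu+k_\nu}{M}+\frac12,
\]
$a_i\in\{0,1\}$ and $0\le k_\nu<M$. In the variable $y$, the $i$th term is supported
in the cube $i+[0,1]^n$, at distance at least $1/M$ from its boundary. For
$x\in[0,1]^n$ we have $y_\nu\in[0,2^d]$, where $d=j+1$.

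We next locate this cube by folding. Put $y_{\nu,0}=y_\nu$ and, for $l=1,\dots,d$,
\[
y_{\nu,l}=|y_{\nu,l-1}-2^{d-l}|,\qquad
\xi_{\nu,l}=\chi\bigl(1/2+M(y_{\nu,l-1}-2^{d-l})\bigr).
\]
Then $y_{\nu,l}\in[0,2^{d-l}]$, and each fold preserves the distance to $\Z$. Since
$B$ is even,
\[
W(x):=\prod_\nu B\bigl(M(y_{\nu,d}-1/2)\bigr)
=\sum_{i}\prod_\nu B\bigl(M(y_\nu-i_\nu-1/2)\bigr).
\]
If $W(x)>0$, every $y_\nu$ is at distance at least $1/M$ from $\Z$. Then the
$\xi_{\nu,l}$ are bits that record the signs in the folds. They determine the index
$i$ of the cube containing $y$, and hence the bit $a_i$. Let $\mathcal M$ be a memory
with $nd$ inputs for this dependence. For every vector $\tilde\xi$ whose coordinates
are within $1/4$ of those of $\xi$,
\[
U(x)=\min\bigl(W(x),\chi(\mathcal M(\tilde\xi))\bigr).
\]
Indeed, both sides equal $a_iW(x)$ if $W(x)>0$, and both vanish if $W(x)=0$. In
either case $\tilde\xi\in Q^{nd}$, so $\mathcal M(\tilde\xi)\in Q$.

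By Corollary~\ref{cor:transfer} and the comment after it, $O(J^C)$ edges suffice to
compute such a $\tilde\xi$, and to approximate $W$ and the map
$(w,z)\mapsto\min(w,\chi(z))$ on $[-2,2]^2$ within $\delta_J$. Thus $U$ is
approximated within $2\delta_J$ using $\mu(n(j+1))+O(J^C)$ edges. Summing with the
weights $\pm\delta_j$ over $j\le J$, we approximate $S_J$, and hence $f$, within
$C\delta_J$.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $\sigma$ satisfy {\rm(G)} or {\rm(H)}. Then, for all $n\ge1$ and $s>0$,
\[
N_\sigma(H^s,\eps)\asymp\frac{\eps^{-n/s}}{\log(1/\eps)}\qquad(\eps\to0).
\]
The lower bound holds for KANs over any finite family of edge functions.
\end{theorem}

\begin{proof}
A block within $1/4$ of $1-\chi(u)\chi(v)$ on $Q^2$ is a memory for the NAND gate.
By the theorem of Muller and Lupanov (see \cite[Chapter~4]{Wegener1987}), every
Boolean function of $d$ variables has a circuit with $O(2^d/d)$ such gates. So we
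may take $\mu(d)=C2^d/d$, and Proposition~\ref{prop:memory} gives the size
$O(2^{nJ}/J)$ for the error $C2^{-Js}$. This proves the upper bound.

The lower bound is the usual counting argument. Sums of disjoint smooth bumps show
that there are at least $c\eps^{-n/s}$ points on which functions from $H^s$ realize
all patterns of values $\pm2\eps$. Different patterns require different networks.
Over a finite family there are at most $2^{CN\log N}$ networks of size at most $N$.
Hence $N\log N\ge c\eps^{-n/s}$.
\end{proof}

\textbf{Remark.} The single function $1-t/2$ generates $A_0$ by addition and
composition \cite{Ismailov2026b}, and each edge from $A_0$ can be replaced by a fixed
network over it. So Theorem~\ref{thm:rate} also holds with just the two edge
functions $1-t/2$ and $\sigma$.

\section{Arbitrarily slow rates beyond linear growth}

In this section, we prove that the growth bound in (G) cannot be weakened. For a
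continuous nondecreasing function $v:[0,\infty)\to[1,\infty)$, put
\[
X_v=\{\sigma\in C(\R):\ |\sigma(t)|\le(1+|t|)\,v(|t|)\ \text{for all }t\}.
\]
With the topology of locally uniform convergence, $X_v$ is completely metrizable.

\begin{theorem}\label{thm:slow}
Let $v$ be unbounded, let $f\in C[0,1]$ be non-affine, and let
$\Gamma:(0,1)\to(0,\infty)$ be arbitrary. Then there is a dense $G_\delta$ set of
non-affine functions $\sigma\in X_v$ for which
\[
\limsup_{\eps\to0}\frac{N_\sigma(f,\eps)}{\Gamma(\eps)}=\infty .
\]
\end{theorem}

\begin{proof}
By a \emph{scheme} we mean a scalar-input discrete network in which $\sigma$ is
regarded as a symbol. There are finitely many schemes of each size. The function in
$C[0,1]$ computed by a scheme depends continuously on $\sigma$. Hence
\[
U_k=\{\sigma\in X_v:\ N_\sigma(f,\eps)>k\Gamma(\eps)\text{ for some }\eps<1/k\}
\]
is open. The affine functions form a closed nowhere dense subset of $X_v$. By
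Baire's theorem, it suffices to show that every $U_k$ is dense. For this it is enough
to prove the following claim.

\emph{For every nonempty open set $O\subset X_v$ there is $c_0>0$ such that, for every
finite list of schemes, some $\sigma\in O$ makes the error of each listed scheme
greater than $c_0$.}

We first choose a region for the graph of $\sigma$. Write $w(t)=(1+|t|)v(|t|)$. There
are a compactly supported Lipschitz function $\sigma_0$ and numbers $\eta\in(0,1)$,
$R\ge1$ such that $|\sigma_0|+\eta\le w$, and $O$ contains every $\sigma\in X_v$ with
$|\sigma-\sigma_0|\le\eta$ on $[-R,R]$. Let $\Lambda\ge1$ be a Lipschitz constant of
$\sigma_0$. Since $v\to\infty$, we can enlarge $R$ so that $\sigma_0(u)=0$ and
$5\Lambda|u|\le w(u)$ for $|u|>R$. Put
\[
\mathcal T=\{(u,z):|z-\sigma_0(u)|<\rho(u)\},\qquad
\rho(u)=\begin{cases}\eta,&|u|\le R,\\ 5\Lambda|u|,&|u|>R.\end{cases}
\]
The set $\mathcal T$ is open, and every continuous function with graph in
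$\mathcal T$ belongs to $O$. Every finite set $P\subset\mathcal T$ with distinct
abscissas lies on such a graph, as one sees by adding narrow bumps to $\sigma_0$.

Fix $\theta\in(0,1)$ with $4\Lambda R\theta<\eta$. Since $f$ is continuous and
non-affine, there are $x^0,x^1\in(0,1)$ such that, with
$x^\theta=(1-\theta)x^0+\theta x^1$,
\begin{equation}\label{eq:defect}
3c_0:=|f(x^\theta)-(1-\theta)f(x^0)-\theta f(x^1)|>0 .
\end{equation}
Starting from $P=\varnothing$, we treat the schemes one at a time. For each scheme we
enlarge $P$ so that its error exceeds $c_0$ for every $\sigma$ whose graph contains
$P$.

List the $\sigma$-edges of the scheme in an order of evaluation, and denote their
outputs by $z_1,z_2,\dots$. The argument of the $i$th one is an affine form
$\ell_i(x,z_1,\dots,z_{i-1})$, and the output of the scheme is an affine form
$\ell(x,z)$. We simplify these forms successively. Suppose that $\ell_i$ is a
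constant $u$. Add $(u,\sigma_0(u))$ to $P$, unless $P$ already prescribes a value at
$u$, and substitute the prescribed value for $z_i$. If instead $\ell_i$ is identical
to an earlier remaining form $\ell_j$, substitute $z_j$ for $z_i$. After renumbering,
we may assume that $\ell_1,\dots,\ell_q$ are nonconstant and pairwise distinct.

Consider the open set
\[
\Omega=\{(x,z)\in(0,1)\times\R^q:\ (\ell_i(x,z),z_i)\in\mathcal T\text{ for all }i\}.
\]
We construct points $(x^0,z^0)$, $(x^\theta,z^\theta)$, $(x^1,z^1)$ of $\Omega$ with
$z^\theta=(1-\theta)z^0+\theta z^1$, one coordinate at a time. Suppose that the first
$i-1$ coordinates are chosen, and let $u^0,u^\theta,u^1$ be the three values of
$\ell_i$. Then $u^\theta=(1-\theta)u^0+\theta u^1$. Put $A=\max(|u^0|,|u^1|)$ and
\[
D=\sigma_0(u^\theta)-(1-\theta)\sigma_0(u^0)-\theta\sigma_0(u^1),
\qquad\text{so that}\qquad |D|\le4\Lambda\theta(1-\theta)A .
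\]
Start from $z_i^j=\sigma_0(u^j)$ for $j\in\{0,\theta,1\}$, and change one of these
values. If $A\le R$, subtract $D$ from $z_i^\theta$; here $|D|<\eta$. If $A=|u^1|>R$,
add $D/\theta$ to $z_i^1$. Otherwise $A=|u^0|>R$, and we add $D/(1-\theta)$ to
$z_i^0$. In the last two cases the change is at most $4\Lambda A$. In every case the
three points $(u^j,z_i^j)$ lie in $\mathcal T$, and
$z_i^\theta=(1-\theta)z_i^0+\theta z_i^1$.

Since $\ell$ is affine, \eqref{eq:defect} shows that $|\ell(x,z)-f(x)|>c_0$ at one of
the three points of $\Omega$. This inequality therefore holds on a nonempty open
subset of $\Omega$. Avoiding finitely many hyperplanes, choose a point $(x,z)$ of
this subset at which the numbers $\ell_i(x,z)$ are distinct and differ from all
abscissas of $P$. Add the points $(\ell_i(x,z),z_i)$ to $P$. For every $\sigma$ whose
graph contains $P$, the scheme now has the output $\ell(x,z)$ at $x$. This proves
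the claim and the theorem.
\end{proof}

The only property of $A_0$ used here is that there are finitely many schemes of
each size. So the theorem holds for every finite affine family, even one that is
allowed to grow with the size of the network in a prescribed way.

Combining the preceding results, we obtain the main theorem. In its statement, the
implied constants may depend on $\sigma$.

\begin{theorem}\label{thm:iff}
Let $v:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing. The following
conditions are equivalent:
\begin{itemize}
\item[(i)] $v$ is bounded;
\item[(ii)] $N_\sigma(|t|,\eps)=O(\log^2(1/\eps))$ for every non-affine $\sigma\in X_v$;
\item[(iii)] $N_\sigma(H^s,\eps)\asymp\eps^{-n/s}/\log(1/\eps)$ for all $n$ and $s$ and
every non-affine $\sigma\in X_v$;
\item[(iv)] there are a non-affine $f\in C[0,1]$ and a function
$\Gamma:(0,1)\to(0,\infty)$ such that $N_\sigma(f,\eps)=O(\Gamma(\eps))$ for every
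non-affine $\sigma\in X_v$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:linear} and~\ref{thm:rate}, (i) implies (ii) and (iii). Each of
these implies (iv) with $f(t)=|t-1/2|$. By Theorem~\ref{thm:slow}, (iv) implies (i).
\end{proof}

Thus a growth bound on $\sigma$ guarantees either the optimal rates or no rate at all.

\section{Rates with all affine functions}

When all affine edge functions are allowed, one coefficient can store many bits,
and the counting bound no longer applies. For ReLU this is exploited by bit
extraction \cite{BMM1998,Yarotsky2018,YZ2020}. Simulating that procedure by
Theorem~\ref{thm:holder} would take about $P^2$ edges to read $P$ bits. We show that
$O(P\log P)$ edges are enough, which leads to the following result.

\begin{theorem}\label{thm:real}
If $\sigma$ satisfies {\rm(H)}, then, for all $n\ge1$ and $s>0$,
\[
N_\sigma^*(H^s,\eps)=O\bigl(\eps^{-n/(2s)}\log^C(1/\eps)\bigr).
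\]
\end{theorem}

In this section all networks are real. We say that $\sigma$ \emph{simulates}
$G\in C(\R)$ if $G$ is a locally uniform limit of $\sigma$-networks of bounded size.
Then every $G$-network of size $N$ is a locally uniform limit of $\sigma$-networks of
size at most $CN$. So the theorem for $G$ implies the theorem for $\sigma$. By
Lemma~\ref{lem:blowup} and rescaling, $\sigma$ simulates either $t^2$ or a bounded,
nonconstant, locally H\"older function. We may therefore assume that
\begin{itemize}
\item[(R)] either $\sigma(t)=t^2$, or $\sigma$ is bounded, nonconstant and locally
H\"older, and does not simulate $t^2$.
\end{itemize}

\begin{lemma}\label{lem:decode}
Assume {\rm(R)}. There is a nondegenerate compact interval $Y$ such that, for every
$P\ge2$, some network $D:Y\to Q^P$ of size $O(P\log P)$ has the following property.
For every $b\in\{0,1\}^P$ there is $w_b\in Y$ such that $D(w)$ represents $b$ whenever
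$w\in Y$ and $|w-w_b|\le2^{-CP}$.
\end{lemma}

\begin{proof}
For $\sigma(t)=t^2$ we use a polynomial dynamical system, as in
\cite{KoiranSontag1997,YZ2020}. The polynomial $T(t)=4t^3-3t$ maps $Y=[-1,1]$ into
itself with Lipschitz constant $9$, and maps each of $[-1,-1/2]$ and $[1/2,1]$ onto
$Y$. Taking successive preimages, choose $w_b$ so that $T^{l-1}(w_b)$ lies in the
first interval if $b_l=0$ and in the second if $b_l=1$. Put $D_l(w)=E(T^{l-1}(w))$,
where $E$ is a block within $1/4$ of $\chi(t+1/2)$ on $Y$.

Now let $\sigma$ be bounded. The requirement $D(Y)\subset Q^P$ can then be met at the
end. Indeed, by the remark after Theorem~\ref{thm:linear} there is a limiter that is
bounded on $\R$. Followed by a suitable block, it maps $\R$ into $Q$ and preserves
represented bits.

We work inside a fixed compact interval on which $\sigma$ is non-affine and
$\alpha$-H\"older. Put $\beta=\alpha/2$, $\gamma=3/\beta$, and
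\[
e(I)=e_1(\sigma,I),\qquad \Phi(I)=e(I)/|I|^\beta\le C|I|^\beta .
\]
Call $I$ \emph{good} if $e(I)>0$ and $\Phi(J)\le\Phi(I)$ for all $J\subset I$. By
maximizing $\Phi$, we see that every $J$ with $e(J)>0$ contains a good interval $I$
with $\Phi(I)\ge\Phi(J)$. Let $p_I$ be a best affine approximant to $\sigma$ on $I$.
For good $I$, the functions
\[
f_I(t)=(\sigma-p_I)(x_I+|I|t)/e(I),\qquad t\in[0,1],
\]
have norm $1$ and are at distance $1$ from the affine functions. By
Lemma~\ref{lem:camp}, they are uniformly $\beta$-H\"older. We distinguish two cases.

\medskip
\emph{Case 1: for every sufficiently small $\lambda>0$ there are a good interval $I$ and
an interval $J\subset I$ with $|J|=\lambda|I|$ and $e(J)\le\lambda^\gamma e(I)$.}

We use these nearly affine pieces to reduce errors quickly. Put
$f(t)=(\sigma-p_J)(x_I+|I|t)/e(I)$ and $A=\max_{[0,1]}|f|\ge1$. The function $f-f_I$
is affine and bounded by $2A$ on $[0,1]$. Hence $f/A$ is $\beta$-H\"older with a
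constant independent of $I$ and $J$. So there is $t_1\in[c,1-c]$ with
$|f(t_1)|\ge A/2$. Let $t_0\in[0,1]$ correspond to the midpoint of $J$, and put
$F_\lambda(t)=f(t_0+(t_1-t_0)t)/f(t_1)$. This network has bounded size, and
\[
|F_\lambda(t)|\le2\lambda^\gamma\ \ \text{for }|t|\le\lambda/2,\qquad
|F_\lambda(t)-1|\le C_1|t-1|^\beta\ \ \text{for }|t-1|\le c .
\]
Let $\lambda'=2C_1\lambda^\beta$. Since $\beta\gamma=3$, the network
$1-F_{\lambda'}(1-F_\lambda(t))$ maps the $\lambda/2$-neighborhood of each bit into its
$C\lambda^3$-neighborhood. Thus there is $\delta_0\in(0,1/4)$ such that any error bound
$\delta\le\delta_0$ for a bit can be reduced to $\delta^2$ with $O(1)$ edges.

Take a block that is within $\delta_0$ of $0$ on the $1/10$-neighborhood of $[0,1/3]$,
and within $\delta_0$ of $1$ on that of $[2/3,1]$. Follow it by $O(\log P)$ such
reductions. This gives a network $E$ with the same property for
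$\delta=3^{-P}/10$. Let $Y=[0,1]$, $w_b=\sum_l2b_l3^{-l}$, and
\[
z_1=w,\qquad D_l=E(z_l),\qquad z_{l+1}=3z_l-2D_l .
\]
If $|w-w_b|\le\delta$, induction shows that $z_l$ is within
$(2\cdot3^{l-1}-1)\delta\le1/10$ of $\sum_{i\ge l}2b_i3^{l-1-i}$, and that
$|D_l-b_l|\le\delta$.

\medskip
\emph{Case 2: there are arbitrarily small $\lambda>0$ such that
$e(J)>\lambda^\gamma e(I)$ for all good $I$ and all $J\subset I$ with $|J|=\lambda|I|$.}

Here we read the bits from the second differences of $\sigma$ at $w$ on $P$ different
scales. Until $\lambda$ is fixed below, all constants are independent of it.

The functions $f_I$ have compact closure in $C[0,1]$. This closure contains no
polynomial of degree at most $2$. Indeed, such a polynomial would be non-affine, and
$\sigma$ would simulate $t^2$. By compactness, there is $\theta>0$ such that every
$f_I$ has a third difference of modulus at least $2\theta$. Put
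\[
a(I)=\lfloor\log_2(1/|I|)\rfloor,\qquad a'(I)=\lfloor\log_2(1/e(I))\rfloor .
\]
By equicontinuity, we may round the step of this difference down. Hence there is
$c_1>0$ such that every good $I$ contains an interval $[x,x+3h]$ with
\[
|\Delta_h^3\sigma(x)|\ge\theta e(I),\qquad h\in c_12^{-a(I)}\Z .
\]
The interval $I'=\{w:[w,w+2h]\subset I\}$ has length at least $|I|/3$. On $I'$ the
function $2^{a'(I)}\Delta_h^2\sigma$ is bounded by $4$, and its values at $x$ and $x+h$
differ by at least $\theta/2$. So its range contains $[k\theta/4,(k+1)\theta/4]$ for an
integer $k$ with $|k|\le16/\theta$. Define
\[
r_I(w)=4\theta^{-1}2^{a'(I)}\Delta_h^2\sigma(w)-k .
\]
This is a network of bounded size, and
\begin{equation}\label{eq:reader}
r_I(I')\supset[0,1],\qquad
|r_I(w)-r_I(w')|\le C_2\bigl(|w-w'|/|I|\bigr)^\beta\quad\text{on }I'.
\end{equation}
Given $a(I)$ and $a'(I)$, there are only a bounded number of possibilities for $h$
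and $k$, and hence for the function $r_I$.

Take a small $\lambda\le1/3$ as in Case~2. Let $M=2^q$ be the largest power of two with
$4C_2M\lambda^\beta\le1$. By \eqref{eq:reader}, for each $i=0,\dots,M-1$ there is an
interval $J\subset I'$ of length $\lambda|I|$ on which $|Mr_I-i|\le1/4$. It contains a
good interval at which $\Phi$ is at least $\Phi(J)\ge\lambda^\gamma\Phi(I)$. Choose
one and call it the $i$th child of $I$.

Fix a good interval $Y=I_0$, independently of $\lambda$. Every word
$(i_1,\dots,i_P)\in\{0,\dots,M-1\}^P$ determines a chain
$I_0\supset I_1\supset\dots\supset I_P$, where $I_l$ is the $i_l$th child of $I_{l-1}$.
Then
\begin{equation}\label{eq:read}
|Mr_{I_{l-1}}(w)-i_l|\le1/4\qquad\text{for }w\in I_P,\quad l=1,\dots,P .
\end{equation}
Since $c\lambda^{\gamma P}\le\Phi(I_P)\le C|I_P|^\beta$, both $|I_P|$ and $e(I_P)$ are at
least $\lambda^{CP}$. Thus $a(I_l)$ and $a'(I_l)$ are nondecreasing sequences of
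integers in a fixed range of length $CP\log(1/\lambda)$. By the inequality
$\binom NP\le(3N/P)^P$, there are at most $(C\log(1/\lambda))^{2P}$ possible sequences
$(r_{I_0},\dots,r_{I_{P-1}})$. On the other hand, $M\ge c\lambda^{-\beta}$. We now fix
$\lambda$ so small that this count is at most $M^{P/2}$ for all $P$, and $q\ge10$.

It follows that at least $M^{P/2}$ words share the same sequence of networks
$r_{I_l}$. Apply these $P$ networks to $w$ in parallel. Follow each by $q$ blocks that
represent the binary digits of $i$ on inputs within $1/(4M)$ of $i/M$. By
\eqref{eq:read}, the resulting network, of size $O(P)$, represents at least
$2^{qP/2}$ different words in $\{0,1\}^{qP}$, each on an interval of length at least
$2^{-CP}$. Now
\[
2^{qP/2}>(3q)^P\ge\sum_{i\le P}\binom{qP}{i}.
\]
By the Sauer--Shelah lemma \cite{Sauer1972}, a set of binary words of this size takes
all $2^P$ patterns on some $P$ coordinates. Let $D$ consist of these $P$ outputs, and
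let $w_b$ be the midpoint of an interval $I_P$ on which they represent $b$.
\end{proof}

The next lemma selects one stored number with high accuracy.

\begin{lemma}\label{lem:lookup}
Assume {\rm(R)}. Let $p\ge k\ge1$, and let $y_a\in Y$ for $a\in\{0,1\}^k$. There is a
network $Q^k\to Y$ of size $O(2^k+pk^C)$ whose output is within $2^{-p}$ of $y_a$
whenever its inputs represent $a$.
\end{lemma}

\begin{proof}
We first construct a network $A:Q^2\to Q$ with $A(u,v)=uv$ exactly on $\{0,1\}^2$.
Approximate on $Q^2$ by blocks the four products of $\chi(u)$ or $1-\chi(u)$ with
$\chi(v)$ or $1-\chi(v)$. The values of these blocks on $\{0,1\}^2$ form a matrix
close to the identity. Hence some linear combination of them equals $uv$ on
$\{0,1\}^2$ and is within $1/4$ of $\chi(u)\chi(v)$ on $Q^2$. This fixed network is
H\"older on $Q^2$, with some exponent $\kappa\in(0,1)$.

The function $\chi$ is an affine combination of two absolute values. By
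Theorem~\ref{thm:holder}, we can compute $\chi(t_j)$ and $1-\chi(t_j)$ for all inputs
$t_j\in Q$ within $\delta\le1/4$, using $O(k\log(1/\delta))$ edges. Next form the
indicators $\pi_a$ of all words $a\in\{0,1\}^k$. To do so, split the positions into two
halves, form the indicators for each half recursively, and apply $A$ to every pair.
This uses $O(2^k)$ copies of $A$ in $d=\lceil\log_2k\rceil$ levels.

The computed values $\pi_a$ always lie in $Q$. If the inputs represent a word, each
level turns an error $\eta$ into at most $C\eta^\kappa$. So the final errors are at
most $C\delta^{\kappa^d}$. Since $\kappa^{-d}\le Ck^C$, we can take
$\log(1/\delta)=O(pk^C)$ so that $\sum_ay_a\pi_a$ is within $2^{-p-1}$ of the selected
number. For all inputs in $Q^k$ this sum lies in $[-C2^k,C2^k]$.

Finally, shorten $Y$ by $\eta=c2^{-p}$ at each end. Apply a network that approximates
the nearest-point map onto the shortened interval within $\eta$ on $[-C2^k,C2^k]$.
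By Theorem~\ref{thm:holder}, this takes $O(p)$ edges. The output lies in $Y$, and the
error increases by at most $2\eta\le2^{-p-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Assume (R), and let $\phi$ be a Boolean function of $d\ge2$ variables. Put
$k=\lceil d/2\rceil$ and $P=2^{d-k}$. For $a\in\{0,1\}^k$, let $b(a)\in\{0,1\}^P$ be the
table of values of $\phi(a,\cdot)$. Apply Lemma~\ref{lem:lookup} with
$y_a=w_{b(a)}$ and $p=CP$, and then apply the network $D$ of
Lemma~\ref{lem:decode}. Its outputs lie in $Q$, and they represent $b(a)$ when the
first $k$ inputs represent $a$. The remaining $d-k$ inputs select one output
through a binary tree of switches, made of $O(P)$ NAND blocks.

We obtain a memory for $\phi$ of size $O(2^{d/2}d^C)$. By
Proposition~\ref{prop:memory}, $N^*_\sigma(H^s,C2^{-Js})=O(2^{nJ/2}J^C)$, which proves
the theorem.
\end{proof}

The exponent in Theorem~\ref{thm:real} cannot be improved if $\sigma$ is piecewise
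polynomial with finitely many pieces (compare \cite[Theorem~3.2]{YZ2020}). Indeed,
once the graph and the positions of $\sigma$ are fixed, the networks with $N$ edges
have VC dimension $O(N^2)$ \cite{GoldbergJerrum1995}. The same bound holds for the
union over the $2^{O(N\log N)}$ choices. The sign patterns in the proof of
Theorem~\ref{thm:rate} then force $N^2\ge c\eps^{-n/s}$.

Two questions about real networks remain open. We do not know whether
Theorem~\ref{thm:real} holds under condition (G) alone. We also do not know whether
some continuous $\sigma$ gives arbitrarily slow convergence when the real
coefficients are unrestricted. By Theorems~\ref{thm:holder} and~\ref{thm:linear},
such a function would have to violate both (G) and (H).

\end{document}
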